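# Controlling Delegations in Liquid Democracy: Hardness with Two Candidates and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voter in liquid democracy may leave her decision to other voters, so an outsider who reroutes a few delegations can change the winner. Alouf-Heffetz, Inamdar, Jain, More and Talmon proved that this control problem is NP-hard when the numbers of candidates and of directly voting agents are unbounded. We prove NP-hardness with two candidates, two directly voting agents, at most two delegates per voter, delegation paths of length at most two, and unit costs. This holds for every unanimous rule for combining the delegates' ballots. We also settle their open case of one delegate per voter and two approvals per ballot, which is NP-hard. For their three combining rules, we classify the problem as polynomial or NP-complete under every combination of bounds on candidates, delegates, path length and ballot size. Our algorithms assume nonempty ballots and allow several arcs of a voter to be redirected to the same delegate.

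## 1 Introduction

Liquid democracy lets each participant choose between casting a ballot and relying on other participants. Delegations are followed transitively, so a single delegation can determine many ballots. This makes the delegations a natural target for anyone who wants to influence the outcome.

Alouf-Heffetz et al. [1] formalized this threat as *Constructive Control by Redirecting Arcs* (CCRA). A controller with a budget reroutes delegations to make a preferred candidate the unique winner of an approval election. A voter with several delegates combines their ballots by an *unraveling function*, which in [1] is union, approval or GreedyMRC.

Their main hardness theorem shows that CCRA is NP-hard, and W[2]-hard with respect to the budget, when multiple delegations are allowed. Its reduction creates one candidate and one active (directly voting) voter for each edge of a graph, and the complexity with few candidates or few active voters was left open. Their second theorem gives NP-hardness with single delegations and three approvals per ballot. The case of two approvals was also left open.

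We strengthen both theorems and answer these questions.

- **Two candidates and two active voters suffice.** For every unanimous unraveling function, CCRA is then NP-hard even with out-degree two, depth two and unit costs (Theorem 1). If the function is computable in polynomial time, lowering any of these four twos to one makes the problem polynomial. For the three functions of [1], W[2]-hardness also survives with two candidates and two active voters, once out-degree or depth is unbounded. For approval and GreedyMRC, with unbounded depth and positive costs, it rises to W[P]-completeness (Theorem 2).
- **Two approvals suffice.** With single delegations and two approvals, CCRA is NP-hard even with unit costs (Theorem 3). It is also W[1]-hard in the number of candidates plus active voters, and NP-hard to approximate within $n^{1-\varepsilon}$ for $n$ voters (Theorem 4).
- **A dichotomy.** For the three functions of [1], we determine the complexity under all bounds on the number of candidates, out-degree, depth and ballot size (Corollary 2). The algorithms assume nonempty ballots and allow redirections to create parallel arcs.

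In particular, control is intractable in the worst case even in a yes/no referendum where everybody ultimately relies on two people.

## 2 Related Work

Control and bribery are surveyed by Faliszewski and Rothe [7]. Models in which a voter names several delegates are studied in [11, 15], among others. Our starting point is [1]. From it we take the model, the use of expensive arcs and dummy paths in reductions, and the idea of dynamic programming over delegation trees. The later paper [2] studies control of the voting power of individual voters.

The closest two-candidate result is due to Bentert et al. [3]. In their model each voter follows one of her listed delegates, and the question is whether an alternative wins under some, or all, such choices. By a reduction from Clique, they show that bribery by editing arcs is NP-hard and W[1]-hard with two alternatives, out-degree two and depth two. In CCRA no such choices exist, since the unraveling function determines every ballot. Theorem 1 obtains hardness from an arbitrary unanimous function.

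For 2-Approval without delegations, Faliszewski et al. [6] show that control by deleting weighted voters is NP-complete. Delegation trees play the role of weights in Theorem 3, with the added difficulty that moved votes also raise the preferred candidate's score. Fitzsimmons and Hemaspaandra [8] solve priced control by replacing voters for 2-Approval using weighted matching. Part (a) of Theorem 6 is a direct adaptation of their algorithm, included to complete the classification. Theorem 4 rests on lower bounds for Bin Packing [4, 12].

## 3 Control by Redirecting Arcs

### 3.1 Liquid Democracy and Election Control

We keep the setting of [1]. Ballots are approval sets, delegations are transitive, and the controller can only change where an existing delegation points. The controller succeeds if the preferred candidate has strictly more approvals than every other candidate.

### 3.2 Formal Model

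An instance has the following parts.

- There is a set $C$ of $m$ candidates, including the preferred candidate $p$.
- There is an acyclic *delegation graph* on $n$ voters. The $t$ voters without outgoing arcs are *active*, and each holds a nonempty ballot $B\subseteq C$. The others are *passive*.
- An *unraveling function* $\mathcal R$ maps a multiset of ballots to a ballot. A passive voter's ballot is $\mathcal R$ applied to the ballots of her delegates. The *score* of a candidate is the number of voters, active or passive, who approve it.
- Each arc has a nonnegative integer cost, which is paid to *redirect* it, that is, to change its head. The resulting graph must be acyclic.

> **Constructive Control by Redirecting Arcs (CCRA)**
>
> **Input:** An instance as above and a budget $k$.
>
> **Question:** Can redirections of total cost at most $k$ make $p$ the only candidate of maximum score?

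We call $\mathcal R$ *unanimous* if $\mathcal R(B,\dots,B)=B$ for every $B\subseteq C$ and every positive number of copies. The three functions of [1] are unanimous:

- **Union** returns the union of its inputs.
- **Approval** returns those candidates of the union that occur in the most inputs.
- **GreedyMRC** selects all candidates occurring in the most inputs, discards the inputs containing a selected candidate, and repeats until no nonempty input remains.

Two facts follow from the definitions.

**(F1)** On two nonempty ballots $B,B'$, approval and GreedyMRC return $B\cap B'$ if this is nonempty, and $B\cup B'$ otherwise.

**(F2)** The outputs of union and GreedyMRC meet every nonempty input. The two functions agree on singleton inputs.

For the input graph, $d$ denotes the maximum out-degree and $\lambda$ the *depth*, which is the maximum length of a path. The maximum size of an active voter's ballot is $a$. A voter is *touched* if one of her arcs is redirected. An untouched voter keeps her ballot whenever her delegates keep theirs. A *follower* of $v$ is a voter who delegates only to $v$ and to whom nobody delegates.

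**Example 1.** Active voters $P$ and $Q$ hold $\{p\}$ and $\{q\}$. Voter $P$ has one follower $P'$, and $Q$ has two followers. Voters $x$ and $x'$ each delegate to $P$ and $Q$, and $y$ delegates to $x$ and $x'$. Under all three functions, $q$ leads by $6$ to $5$. Now redirect $(x,Q)$ to $P'$. Under union, $y$ keeps $\{p,q\}$ and the election is tied. Under the other two functions, $y$ obtains $\{p\}$ and $p$ wins.

Tables 1 and 2 collect the results for the three functions.

**Table 1.** Classical complexity. In the last three columns $m$ is unbounded. Every hardness entry holds with unit costs.

| | $m$ bounded | $a=1$ | $a=2$ | $a\ge3$ |
|---|---|---|---|---|
| $d=1,\ \lambda=1$ | P [1] | P [1] | P (Thm 6, after [8]) | NP-c [1] |
| $d=1,\ \lambda\ge2$ | P [1] | P [1] | NP-c (Thm 3) | NP-c [1] |
| $d\ge2,\ \lambda=1$ | P (Thm 7) | NP-c for approval with $d\ge4$ (Thm 5), otherwise P (Thm 6) | NP-c (Thm 5) | NP-c [1] |
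| $d\ge2,\ \lambda\ge2$ | NP-c (Thm 1) | NP-c (Thm 1) | NP-c (Thm 1) | NP-c [1] |

**Table 2.** Parameterized complexity.

| Setting | Parameter | In [1] | Here |
|---|---|---|---|
| $d\ge2$ | $m$ or $t$ | open | NP-hard for $m=t=2$ (Thm 1) |
| $d\ge2$, positive costs | $k$ | W[2]-hard | for $m=t=2$: W[2]-hard for union, W[P]-complete for the other two (Thm 2) |
| $d=1$ | $m$ or $t$ | XP, with exponent $O(t^2)$ | W[1]-hard (Thm 4); exponent $O(\min\{m,t\})$ (Thm 8), optimal under ETH |

**Remark 1.** The proofs in [1] send all redirected arcs to one voter. Accordingly, we allow redirections to create parallel arcs, each supplying one copy of its head's ballot. Our hardness proofs remain valid if parallel arcs are forbidden or merged.

## 4 Hardness Results

We use the following known results.

- Clique and Independent Set are NP-hard and W[1]-hard, and Hitting Set is NP-hard and W[2]-hard, with the solution size as parameter [9, 10].
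- Deciding whether a monotone circuit of binary AND and OR gates accepts an input with at most $k$ ones is NP-hard and W[P]-complete [9].
- Exact Cover by 3-Sets is NP-hard, as are 3-Partition and Bin Packing with numbers in unary [10].

In the first two theorems the candidates are $p$ and $q$. The only active voters are $P$ and $Q$, with ballots $\{p\}$ and $\{q\}$. The *margin* $\mu(B)$ is $1$ for $B=\{p\}$, is $-1$ for $B=\{q\}$, and is $0$ otherwise. Thus $p$ wins exactly when the voters' margins sum to at least $1$. The *gain* of a voter is the change in her margin caused by the redirections. It is at most $2$.

**Theorem 1.** *For every unanimous unraveling function, CCRA is NP-hard, and W[1]-hard with respect to $k$, even when*

1. *there are two candidates and two active voters, one approving only $p$ and the other only $q$;*
2. *the out-degree and the depth are at most two;*
3. *every arc has cost one.*

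*Proof.* We first find a gadget on which $\mathcal R$ is not additive. Let $Z=\mathcal R(\{p\},\{q\})$. If $Z$ is a singleton, a *selector* is a voter delegating only to $Q$, and we put $B_0=\{q\}$. Otherwise a selector delegates to $P$ and $Q$, and we put $B_0=Z$. In both cases a selector initially holds $B_0$. Define
$$h=1-\mu(B_0),\qquad \alpha=\mu\bigl(\mathcal R(\{p\},B_0)\bigr)-\mu(B_0),\qquad \gamma=h-2\alpha .$$
By unanimity, a voter delegating to two selectors initially holds $B_0$. She gains $\alpha$ if one of them changes to $\{p\}$, and $h$ if both do.

If $Z$ is a singleton, then $h=2$ and $\alpha\in\{0,2\}$. Otherwise $h=1$ and $\alpha\in\{-1,0,1\}$. Hence
$$\alpha/h\in\{-1,0,1\}\qquad\text{and}\qquad\gamma\neq0 .$$

Let $H$ be a graph with $\ell$ edges, and let $k\ge1$. If $\gamma>0$, we reduce from Clique and put $\theta=\gamma\binom k2$. If $\gamma<0$, we reduce from Independent Set and put $\theta=0$. Write $e(S)$ for the number of edges inside a vertex set $S$. In both cases, a set $S$ of $k$ vertices is a solution exactly when $\gamma\,e(S)\ge\theta$.

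Put $L=2(k+1)(\ell+1)$ and $\Theta=hk(L+1)+\theta$. We build the following instance with unit costs and budget $k$.

- Voter $P$ has a follower $P'$.
- Each vertex $u$ gives a selector $x_u$ with $L-(\alpha/h)\deg(u)$ followers. This number is an integer between $0$ and $L+\ell$.
- Each edge $uv$ gives an *edge voter* delegating to $x_u$ and $x_v$.
- Followers are added to $P$ or to $Q$ until the total margin is $1-\Theta$.

Conditions 1–3 hold, and $p$ wins exactly when the total gain is at least $\Theta$.

Suppose the touched voters are exactly the $x_u$ with $u\in S$, and all of them end with $\{p\}$. Then the total gain is
$$\sum_{u\in S}h\Bigl(1+L-\frac{\alpha}{h}\deg(u)\Bigr)+\alpha\Bigl(\sum_{u\in S}\deg(u)-2e(S)\Bigr)+h\,e(S)=h|S|(L+1)+\gamma\,e(S).\tag{1}$$

For the forward direction, take a solution $S$ of size $k$ and redirect $(x_u,Q)$ to $P'$ for each $u\in S$. These selectors obtain $\{p\}$ by unanimity. By (1), the gain is at least $\Theta$.

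For the reverse direction, take at most $k$ redirections with total gain at least $\Theta$. Let $S$ be the set of vertices whose selectors end with $\{p\}$. These selectors are touched, so $|S|\le k$.

Suppose that $|S|<k$. The touched voters and the edge voters together gain at most $2k+2\ell$. Every other voter whose ballot changes is an untouched follower of a touched selector $x_u$. She gains at most $h$ if $u\in S$, and at most $h-1$ otherwise. Since at most $k$ selectors are touched, the total gain is at most
$$(hk-1)(L+\ell)+2k+2\ell\ \le\ hkL-L+2k\ell+2k+2\ell\ =\ hkL-2\ <\ \Theta ,$$
a contradiction.

Thus $|S|=k$, and these selectors use the whole budget. Now (1) gives $\gamma\,e(S)\ge\theta$, so $S$ is a solution. The reduction takes polynomial time and preserves $k$. ∎

The next theorem carries the bounded-degree and W[2]-hardness parts of [1, Theorem 1] over to two candidates.

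**Theorem 2.** *Let $\mathcal R$ be union, approval or GreedyMRC. Under condition 1 of Theorem 1, CCRA is NP-hard, and W[2]-hard with respect to $k$, in each of the following cases:*

*(a) the depth is at most two and all costs are one;*

*(b) all in-degrees and out-degrees are at most two and all costs are in $\{1,k+1\}$.*

*For approval and GreedyMRC, case (b) is W[P]-complete.*

*Proof.* (a) Let $(U,\mathcal F,k)$ be a Hitting Set instance with nonempty sets, and put $M=2k+1$. The budget is $k$.

- Voter $P$ has a follower $P'$.
- Each $u\in U$ gives a selector $x_u$. It delegates to $Q$ under union, and to $P$ and $Q$ under the other functions.
- Each $F\in\mathcal F$ gives $M$ *set voters* delegating to all $x_u$ with $u\in F$. Under union they also delegate to $Q$.
- Followers of $P$ or $Q$ bring the total margin to $1-M|\mathcal F|$.

Given a hitting set $S$, redirect $(x_u,Q)$ to $P'$ for each $u\in S$. Under union, every set voter changes from $\{q\}$ to $\{p,q\}$. Under the other functions, she changes from $\{p,q\}$ to $\{p\}$. No gain is negative, so $p$ wins.

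Conversely, an untouched set voter gains at most $1$, and gains nothing if none of her selectors is touched. If the touched selectors miss some $F$, the total gain is therefore at most $M(|\mathcal F|-1)+2k<M|\mathcal F|$. So the touched selectors of any solution give a hitting set.

(b) All ballots that arise are nonempty, so we identify them with their margins. On two inputs, union returns $x$ if $x=y$ and $0$ otherwise. By (F1), the other two functions return $x\oplus y=\operatorname{sign}(x+y)$. Both operations are nondecreasing in each argument.

We first build a *core* containing $P$, $Q$, selectors and some number $r$ of *outputs*.

- For union, start from Hitting Set. Each element gives a selector delegating to $Q$. Each set $F$ gives a chain of voters of out-degree two that computes the union of the ballots of $Q$ and of the selectors of $F$. Its last voter is an output.
- For approval and GreedyMRC, start from a monotone circuit. A voter $O$ delegates to $P$ and $Q$, and so has margin $0$. Each circuit input gives a selector delegating to $O$. For $x,y\in\{0,1\}$ we have
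$$x\vee y=x\oplus y,\qquad x\wedge y=\bigl((x\oplus(-1))\oplus(y\oplus(-1))\bigr)\oplus1 .$$
Each gate is thus simulated by at most four voters, with $P$ and $Q$ supplying the constants. The voter for the output gate is the only output.

Next, route the arcs entering each core voter through a binary tree of new voters of out-degree one. The tree has one leaf per arc, and its root delegates to that core voter. No existing ballot changes, and core voters now have in-degree at most one.

Let $N$ be the current number of voters and put $W=2N+1$. Attach a path of $W$ new voters leading into each output. Attach a path leading into $P$ or $Q$ so that the total margin is $1-rW$. The arcs leaving selectors cost $1$, all other arcs cost $k+1$, and the budget is $k$. The degree bounds hold.

Only a set $S$ of at most $k$ selectors can be touched. By monotonicity, it is optimal to redirect all of them to $P$, and then no gain is negative. An output gains $1$ if its set is hit by $S$, or if the circuit accepts $S$, respectively. Otherwise it gains $0$. The first $N$ voters together gain less than $W$. Hence the total gain reaches $rW$ exactly when every output gains $1$, which proves correctness.

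Finally, with positive costs a solution consists of at most $k$ arcs and their new heads. It can be guessed with $O(k\log n)$ bits and checked in polynomial time, so the problem is in W[P]. ∎

We turn to single delegations. Here every unanimous function gives each voter the ballot of the active voter she reaches. A *block* of size $w$ at an active voter $A$ consists of a *hub* delegating to $A$ and $w-1$ followers of the hub.

**Theorem 3.** *For every unanimous unraveling function, CCRA with $d=1$ and unit costs is NP-hard even when*

1. *one of the following, fixed in advance, holds: (a) the depth is at most two, or (b) every in-degree is at most one;*
2. *every ballot has at most two candidates;*
3. *only one voter approves $p$, and her ballot is $\{p\}$.*

*Proof.* We reduce from 3-Partition. Given positive integers $s_1,\dots,s_{3r}\le T$ in unary with sum $rT$, the question is whether they split into $r$ triples of sum $T$. Put
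$$W=3rT+1,\qquad w_i=W+s_i,\qquad \sigma=\sum_i w_i=r(3W+T).$$
For 1(a) we build the following instance with budget $3r$.

- The candidates are $p$, item candidates $c_1,\dots,c_{3r}$, and group candidates $g_1,\dots,g_r$.
- An active voter $P$ holds $\{p\}$.
- For each pair $(i,j)$, an active voter holds $\{c_i,g_j\}$ and has a block of size $w_i$, called block $(i,j)$.
- Active voters with singleton ballots raise the score of $c_i$ to $\sigma+w_i$ and the score of $g_j$ to $\sigma+3W+T$.

The last step is possible because the scores before it are $r(w_i+1)\le\sigma$ and $\sigma+3r$, respectively.

For the forward direction, redirect the hub of block $(i,j)$ to $P$ whenever item $i$ lies in triple $j$. Then $p$ has score $\sigma+1$, and every other candidate has score $\sigma$.

For the reverse direction, call a block *used* if it contains a touched voter. At most $3r$ blocks are used, and ballots change only in used blocks. The final score of $p$ is therefore at most
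$$1+3r(W+T)=3rW+W\le\sigma+w_i\qquad\text{for every } i.$$
So every $c_i$ must lose an approval. It follows that each item $i$ has exactly one used block $(i,j(i))$.

This improves the bound on the score of $p$ to $\sigma+1$, so every $g_j$ loses at least $3W+T$ approvals. With $I_j=\{i:j(i)=j\}$ we obtain $\sum_{i\in I_j}w_i\ge3W+T$. Summed over $j$, both sides equal $\sigma$, so all these inequalities are tight:
$$|I_j|\,W+\sum_{i\in I_j}s_i=3W+T .$$
Since $\sum_i s_i<W$, each $I_j$ is a triple of sum $T$.

For 1(b), replace each block by a path with the same number of voters leading into the same active voter. The last voter of the path acts as the hub, and both directions are unchanged. ∎

For $d=1$, an approximation scheme parameterized by $t$ or $m$ is given in [1], provided that $p$ never shares a ballot with another candidate. We show that this assumption cannot be dropped. We use two results on packing $r$ items into $\kappa$ bins of capacity $T$:

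- With unary numbers, the problem is W[1]-hard with respect to $\kappa$ [12].
- Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(r)}T^{o(\kappa)}$, where $\kappa$ ranges over fixed constants [4, Theorem 1.1].

**Theorem 4.** *Let $\mathcal R$ be unanimous and fix $0<\varepsilon<1$. On instances with $d=1$, $\lambda\le2$, $a\le2$ and unit costs, CCRA is W[1]-hard with respect to $m+t$. On these instances the minimum cost of control cannot be approximated within $n^{1-\varepsilon}$*

1. *in polynomial time, unless $\mathrm P=\mathrm{NP}$;*
2. *in time $f(m+t)\,n^{O(1)}$ for a computable $f$, unless $\mathrm{FPT}=\mathrm W[1]$;*
3. *in time $n^{o(m+t)}$, unless ETH fails.*

*Proof.* Take a Bin Packing instance with positive integer sizes $s_1,\dots,s_r$ of sum $\sigma$. We may assume $2\le\kappa\le r$ and $T<\sigma\le\kappa T$. Put $L=(13\sigma^3)^{\lceil1/\varepsilon\rceil}$.

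- The candidates are $p,z,g_1,\dots,g_\kappa$.
- For each bin $j$, an active voter $A_j$ holds $\{p,g_j\}$.
- For each bin $j$, an active voter holds $\{g_j\}$ and has $\kappa-3+L(\sigma-T)$ followers.
- One active voter holds $\{z\}$. She has $\kappa+L\sigma-2$ followers and, for each item $i$, a block of size $Ls_i$.

Thus $m+t=3\kappa+3$ and $n\le6L\sigma^2$.

Call an outcome *ideal* if each block as a whole takes the ballot of one active voter and all other voters keep their ballots. Suppose every block goes to some $A_j$, and let $y_j$ be the total size of the items sent to $A_j$. Then the scores are
$$p:\ \kappa+L\sigma,\qquad z:\ \kappa+L\sigma-1,\qquad g_j:\ \kappa+L\sigma-1+L(y_j-T).$$
A feasible packing therefore gives a solution of cost $r$, by redirecting the hubs.

Now suppose that no feasible packing exists. In every ideal outcome, some candidate leads $p$ by at least $L-1$. This candidate is $z$ if some block goes to no $A_j$. Otherwise it is the candidate of an overfull bin.

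Take any solution, of cost $\rho$, and compare it with the ideal outcome in which each block has the final ballot of its hub. The two outcomes differ only at touched followers. Hence each difference of two scores changes by at most $2\rho$. As $p$ is the unique winner, $\rho\ge L/2$.

Since $r\,n^{1-\varepsilon}\le6\sigma^3L^{1-\varepsilon}<L/2$, an $n^{1-\varepsilon}$-approximation decides the Bin Packing instance. So does solving CCRA with budget $r$. All claims follow because $m+t=O(\kappa)$ and $n\le(\kappa T)^{O(1/\varepsilon)}$. ∎

The remaining hard cases have depth one.

**Theorem 5.** *CCRA with $\lambda=1$ and unit costs is NP-hard*

*(a) for union, approval and GreedyMRC when $d\le2$ and $a\le2$;*

*(b) for approval when $d\le4$ and $a=1$.*

*Proof.* Both constructions have $N$ passive voters, none of whom initially approves $p$. Two active voters $P_1,P_2$ hold $\{p\}$, and $N+1$ active voters hold $\{z\}$ for an extra candidate $z$. Active voters with singleton ballots raise the score of every remaining candidate to $N+2$.

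The score of $z$ cannot fall. So in any solution every passive voter is touched and ends up approving $p$. Moreover, every candidate other than $p$ and $z$ loses an approval.

(a) Satisfiability is NP-hard with at most three literals per clause and at most three occurrences per variable [14]. After eliminating tautological clauses and pure literals, each literal occurs once or twice. Let $N\ge4$ be the number of variables. The budget is $N$.

- Each clause is a candidate.
- Each literal has an active voter who approves the clauses containing it.
- Each variable has a passive voter delegating to its two literals.

The two ballots of a variable are disjoint, so its voter holds their union. Each clause has score at most $6\le N+2$ before padding.

Given a satisfying assignment, redirect the arcs entering true literals to $P_1$. Then $p$ reaches $N+2$, every clause loses an approval, and $p$ wins.

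Conversely, in a solution each passive voter has exactly one redirected arc. Let $B$ be the ballot at the head of her other arc. Her final ballot contains $p\notin B$, so it contains $B$, by (F1) or by the definition of union. She thus drops only clauses of the literal whose arc was redirected. Every clause loses an approval, so setting these literals to true satisfies the formula.

(b) Take an instance of Exact Cover by 3-Sets with $3r$ elements and $N$ sets. The budget is $N+r$.

- There is a candidate for each element and a *private* candidate for each set. Each has an active voter approving only it.
- Each set has a passive voter delegating to the active voters of its three elements and of its private candidate.

Given an exact cover, redirect two arcs of each set in the cover to $P_1$ and $P_2$. These voters obtain $\{p\}$. For every other set, redirect the arc for its private candidate to $P_1$. All passive voters now approve $p$, and every element and private candidate loses an approval. So $p$ wins.

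Conversely, in a solution at most $r$ voters have more than one redirected arc. Consider a voter with exactly one. Candidate $p$ occurs in just one of her inputs and is returned, so the candidates of her three other arcs are also returned. No other voter can take an approval from her private candidate. Hence the redirected arc is the one for that candidate, and she still approves her three elements. The remaining sets, at most $r$ in number, must therefore cover all $3r$ elements. ∎

## 5 Algorithmic Results

**Preprocessing.** We first restrict the new heads of redirected arcs.

**Lemma 1.** *In each of the following cases, a solution can be brought into the stated form without increasing its cost.*

*(i) If $d=1$ and $\mathcal R$ is unanimous, every redirected arc ends at an active voter.*

*(ii) Let $\lambda=a=1$, and let $\mathcal R$ be union, GreedyMRC, or approval with $d\le3$. Then every redirected arc ends at one fixed active voter $P$ holding $\{p\}$.*

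*Proof.* (i) Send each redirected arc directly to the active voter it eventually reaches. No ballot changes.

(ii) Such a voter $P$ exists, since otherwise nobody can approve $p$. Move all redirected arcs to $P$. Untouched voters are unaffected because $\lambda=1$. Let $B$ and $B^*$ be the ballots of a touched voter before and after this change. Writing $[\cdot]$ for an indicator, it suffices to show
$$[p\in B^*]-[c\in B^*]\ \ge\ [p\in B]-[c\in B]\qquad\text{for all } c\ne p.\tag{2}$$

For union and GreedyMRC, let $K$ be the set of candidates approved at the heads of her unredirected arcs. By (F2), $K\subseteq B$ and $B^*=K\cup\{p\}$. This gives (2).

For approval, the change does not lower the number of inputs containing $p$ and does not raise that number for any other candidate. There are three cases.

- If $p\in B$, then $p\in B^*\subseteq B$, and (2) holds.
- If $p\in B^*\setminus B$, the left side of (2) is nonnegative and the right side is nonpositive.
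- If $p\notin B^*$, two unredirected arcs lead to supporters of the same candidate $c\neq p$. As $d\le3$, we get $B=B^*=\{c\}$. ∎

### 5.1 Polynomial-Time Algorithms

We use a standard consequence of weighted matching; see [13, Chapter 35] and [5, Section 2].

**Lemma 2.** *Consider a multigraph with rational edge weights. Let each vertex have a set of allowed degrees of the form $\{l,l+1,\dots,u\}$ or $\{l,l+2,\dots,u\}$. In polynomial time one can find a minimum-weight edge set obeying these constraints, or report that none exists.*

**Theorem 6.** *CCRA with $\lambda=1$ and arbitrary costs is solvable in polynomial time in each of the following cases:*

*(a) $d=1$, $a\le2$, and $\mathcal R$ is unanimous;*

*(b) $a=1$, and $\mathcal R$ is union or GreedyMRC;*

*(c) $a=1$, $d\le3$, and $\mathcal R$ is approval.*

*Proof.* We consider only solutions of the form given by Lemma 1. Let $N$ be the number of passive voters, and let $b_c$ be the number of active voters approving $c$. We try every value $s\in\{0,\dots,N\}$ for the number of passive voters who finally approve $p$. Each $c\ne p$ may then have at most
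$$u_c=b_p+s-1-b_c$$
passive approvals. Values of $s$ that lead to a negative upper bound on a degree are discarded.

(a) We follow [8]. Each passive voter either keeps her ballot or pays to take that of an active voter. Take the vertex set $C\cup\{\bot,\omega\}$, and put $u_p=s$ and $u_\bot=N$. Regard each ballot as an edge, with $\{c\}$ read as $\{c,\bot\}$.

- For each passive voter, add her ballot with weight equal to minus the cost of her arc.
- For each active voter, add $N$ copies of her ballot with weight zero.
- Join $\omega$ to each $x\notin\{p,\omega\}$ by $u_x$ edges of weight zero.

Require degree $u_x$ at each $x\ne\omega$, and degree $\sum_{x\neq\omega}u_x-2N$ at $\omega$.

Counting degrees shows that a set of ballot edges extends to a feasible edge set exactly when it has $N$ edges, gives $p$ exactly $s$ approvals, and respects the bounds $u_c$. Voters whose own edge is chosen keep their ballots. The other chosen ballots are assigned to the remaining passive voters. The cost is the weight plus a constant, so Lemma 2 applies.

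(b) We use a vertex for each candidate and for each passive voter. Choosing the edge $vc$ stands for $v$ approving $c$. We require degree at least $s$ at $p$, and at most $u_c$ at each $c\ne p$.

Let $X_v$ be the set of candidates other than $p$ approved by delegates of $v$. Voter $v$ receives the following edges.

- There is an edge $vp$, which may be omitted for free.
- For each $c\in X_v$ there is an edge $vc$. Omitting it means redirecting all arcs from $v$ to supporters of $c$, and is charged their total cost.
- If $v$ does not initially approve $p$, she has an extra edge to an unconstrained dummy vertex. Omitting it means redirecting her cheapest arc, and is charged that cost. Such a voter must omit at least one of her edges.

The total charge is a constant plus a sum of weights of chosen edges.

Given a feasible edge set, perform the indicated redirections. Their cost is at most the total charge. Voter $v$ then approves $p$ if $vp$ is chosen, and she approves $c\ne p$ only if $vc$ is chosen. So $p$ wins.

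Conversely, given a solution, choose the edges describing its final ballots. Omit the extra edge only for voters who acquire $p$ and drop no candidate. For the correct $s$ this edge set is feasible, and its charge is at most the cost of the solution. Lemma 2 finishes this case.

(c) We keep the candidate vertices of (b). Approval agrees with union on at most two singletons, so voters of out-degree at most two are treated as in (b). For the other voters we use the following observation. Arbitrary prices on affinely independent $0/1$ vectors can be written as a constant plus a linear function, and hence as a constant plus edge weights.

Let $v$ have out-degree three and $|X_v|\le2$. Approval applied to three singletons returns one or three candidates. So her final ballot is an odd-size subset of $X_v\cup\{p\}$. Pad this set to size three with unconstrained dummy vertices, join $v$ to its members, and allow degrees $1$ and $3$ at $v$. Price each odd subset at the least cost of obtaining it as her ballot, or at $k+1$ if this is impossible. The four odd subsets have affinely independent incidence vectors, so the observation applies.

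Call the remaining voters, those with $|X_v|=3$, *split*. Let $w_1(v)\le w_2(v)$ be the two smallest costs of arcs of $v$. A split voter has three kinds of outcome:

- She is untouched and keeps $X_v$.
- One arc is redirected, and its candidate is replaced by $p$.
- She is *converted* to $\{p\}$ by at least two redirections, at a least cost of $w_1(v)+w_2(v)$.

Among the cheapest solutions, take one with the fewest untouched split voters. We claim that $w_2(v)<w_1(v')$ whenever $v$ is converted and $v'$ is an untouched split voter. Otherwise, redirect just the cheapest arc of each of $v$ and $v'$. The cost does not rise, $p$ gains one approval, and no other candidate gains more than one. This is a solution with fewer untouched split voters, a contradiction.

Let $\tau$ be the least value of $w_1$ among untouched split voters, or $\infty$ if there are none. Split voters with $w_1<\tau$ are touched. By the claim, those with $w_1\ge\tau$ are not converted. We try all of the at most $N+1$ possible values of $\tau$ and model split voters as follows.

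- If $w_1(v)<\tau$, she approves $p$, so we lower the degree required at $p$ by one. We join $v$ to $X_v$ and allow degrees $0$ and $2$.
- If $w_1(v)\ge\tau$, we join $v$ to $X_v\cup\{p\}$ and require degree $3$.

In each case the four allowed edge sets are exactly her remaining outcomes, and their incidence vectors are affinely independent. Thus Lemma 2 applies. The instance has a solution exactly when some pair $(s,\tau)$ gives a total price of at most $k$. ∎

Part (a) also shows that the exponent $1-\varepsilon$ in Theorem 4 cannot be raised to $1$. When $d=1$ and costs are ignored, each passive voter can be given any active voter's ballot, whatever the depth. For $a\le2$, part (a) therefore finds a solution whenever one exists. With unit costs this solution costs at most $n$, while the optimum is at least $1$ unless $p$ already wins.

### 5.2 Parameterized Algorithms

**Theorem 7.** *If $\mathcal R$ is computable in polynomial time, then CCRA with $\lambda=1$ is in XP with respect to $m$.*

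*Proof.* Fix a solution, and order the voters so that in the final graph each voter comes after her delegates. For each final ballot held by no active voter, call its first holder a *witness*. Every redirected arc can be moved to an active voter or a witness holding the same ballot as its current head. A witness used in this way precedes the tail of the arc. Hence no cycle appears and no ballot changes.

We guess the ordered list of at most $2^m$ witnesses, together with their ballots. For fixed $m$ there are polynomially many guesses. A witness may redirect arcs to active voters and to earlier witnesses, and must obtain her guessed ballot. Any other passive voter may redirect arcs to active voters and to all witnesses. Unredirected arcs end at active voters, so every such choice is acyclic. The choices of different voters are now independent.

For each passive voter, we compute the least cost of obtaining each ballot. We process her arcs one at a time, recording how many copies of each ballot they supply, and apply $\mathcal R$ at the end. This needs at most $(d+1)^{2^m}$ states per arc.

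A second dynamic program processes the voters and records the least cost of each of the at most $(n+1)^m$ score vectors. We accept if, for some guess, a vector in which $p$ wins costs at most $k$. ∎

For single delegations, the algorithm of [1] has exponent $O(t^2)$, which becomes $O(4^m)$ in terms of $m$. The next bound is optimal under ETH, up to a constant factor in the exponent, by Theorem 4.

**Theorem 8.** *For unanimous $\mathcal R$, CCRA with $d=1$ is solvable in time $n^{O(\min\{m,t\})}$ times a polynomial in the input length.*

*Proof.* Put $\nu=\min\{m,t\}$. Give each active voter $A$ a vector $\varphi(A)\in\{0,1\}^\nu$. If $m\le t$, this is the incidence vector of her ballot. Otherwise it is the unit vector indexed by $A$. Let every voter contribute $\varphi(A)$, where $A$ is the active voter she finally reaches. In both cases the sum of all contributions determines the scores.

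By Lemma 1(i), arcs need only be redirected to active voters. The input graph is a forest rooted at the active voters. For a voter $v$, an active voter $A$ and $x\in\{0,\dots,n\}^\nu$, let $D[v,A,x]$ be the least cost of redirections strictly below $v$ such that the subtree of $v$ contributes $x$, given that $v$ reaches $A$.

The arc from a child $u$ of $v$ is either kept or redirected. So the least cost for the subtree of $u$ to contribute $x$ is
$$E[u,A,x]=\min\Bigl\{D[u,A,x],\ \operatorname{cost}(u,v)+\min_{A'}D[u,A',x]\Bigr\}.$$
If $v$ has children $u_1,\dots,u_j$, possibly none, then
$$D[v,A,x]=\min\Bigl\{\sum_{i=1}^jE[u_i,A,x_i]\ :\ \varphi(A)+\sum_{i=1}^jx_i=x\Bigr\}.$$
We evaluate this by merging one child at a time, in $O((n+1)^{2\nu})$ steps per merge. Finally, we merge the tables $D[A,A,\cdot]$ of all active voters in the same way and take the cheapest vector for which $p$ wins. There are $O(nt)$ merges in total. ∎

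We can now state the classification. Below, $m\ge2$ and $d,\lambda,a\ge1$ are upper bounds defining a class of instances, and $\infty$ means that no bound is imposed. As throughout, active ballots are nonempty and redirections may create parallel arcs. CCRA is in NP whenever $\mathcal R$ is computable in polynomial time, so Theorems 1, 7 and 8 give the first corollary.

**Corollary 1.** *Let $\mathcal R$ be unanimous and computable in polynomial time, and let $m<\infty$. Then CCRA is in P if $d=1$ or $\lambda=1$, and is NP-complete otherwise.*

**Corollary 2.** *Let $\mathcal R$ be union, approval or GreedyMRC. CCRA with arbitrary costs is in P in the following cases:*

1. *$m<\infty$, and $d=1$ or $\lambda=1$;*
2. *$d=a=1$;*
3. *$d=\lambda=1$ and $a=2$;*
4. *$\lambda=a=1$, unless $\mathcal R$ is approval and $d\ge4$.*

*In every other case it is NP-complete, even with unit costs.*

*Proof.* Case 1 is Corollary 1, case 2 is [1, Theorem 3], and cases 3 and 4 are Theorem 6.

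For the other cases, Theorem 1 applies if $d\ge2$ and $\lambda\ge2$. Otherwise $m=\infty$, and $d=1$ or $\lambda=1$.

- If $a\ge3$, we use [1, Theorem 2], which gives NP-hardness for $d=\lambda=1$, $a=3$ and unit costs.
- If $a=2$, then either $\lambda\ge2$ and Theorem 3 applies, or $d\ge2$ and Theorem 5(a) applies.
- If $a=1$, then $\lambda=1$, $d\ge4$ and $\mathcal R$ is approval, so Theorem 5(b) applies. ∎

## 6 Outlook

Under any unanimous unraveling function, two levels of delegation with two delegates each already make control of a binary decision NP-hard. Several questions remain.

1. For union with two candidates we prove only W[2]-hardness in the budget. What is the exact parameterized complexity?
2. How well can the cost of control be approximated with two candidates? The reduction of Theorem 4 needs a growing number of them.
3. Our algorithms for depth one may send several arcs of a voter to the same delegate. Do these cases stay polynomial if this is forbidden, or if new delegates must be neighbours in a social network?

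## References

[1] S. Alouf-Heffetz, T. Inamdar, P. Jain, Y. More and N. Talmon. Controlling delegations in liquid democracy. AAMAS 2024. arXiv:2403.07558.

[2] S. Alouf-Heffetz, Ł. Janeczko, G. Lisowski and G. Papasotiropoulos. The cost perspective of liquid democracy: Feasibility and control. AAAI 2025.

[3] M. Bentert, N. Boehmer, M. Rymar and H. Tannenberg. Who won? Winner determination and robustness in liquid democracy. arXiv:2205.05482, 2022.

[4] K. Bringmann, A. Dürr and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[5] S. Dudycz and K. Paluch. Optimal general matchings. arXiv:1706.07418, 2017.

[6] P. Faliszewski, E. Hemaspaandra and L. A. Hemaspaandra. Weighted electoral control. *Journal of Artificial Intelligence Research* 52, 2015.

[7] P. Faliszewski and J. Rothe. Control and bribery in voting. In *Handbook of Computational Social Choice*. Cambridge University Press, 2016.

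[8] Z. Fitzsimmons and E. Hemaspaandra. Using weighted matching to solve 2-Approval/Veto control and bribery. arXiv:2305.16889, 2023.

[9] J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] P. Gölz, A. Kahng, S. Mackenzie and A. D. Procaccia. The fluid mechanics of liquid democracy. arXiv:1808.01906, 2018.

[12] K. Jansen, S. Kratsch, D. Marx and I. Schlotter. Bin packing with fixed number of bins revisited. *Journal of Computer and System Sciences* 79, 2013.

[13] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[14] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.

[15] G. Tyrovolas, A. Constantinescu and E. Elkind. Unravelling expressive delegations: Complexity and normative analysis. AAAI 2024.
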